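\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\mc}{\mathcal}
\newcommand{\bb}{\mathbb}
\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\VI}{\operatorname{VI}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eod}{\hfill$\Box$}
\newcommand{\qedd}{\hfill$\blacksquare$}

\title{The approximation threshold for mixed-strategy equilibria of mixed-integer games with a monotone relaxation}
\author{Claude}
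\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how accurately one can compute a mixed-strategy generalized Nash equilibrium of a mixed-integer game when its continuous relaxation is monotone but its mixed-strategy extension is not. For quadratic costs, and action sets that leave room for rounding, the best regret attainable in polynomial time is $R^2/4$. Here $R$ is the covering radius of the integer lattice in the norm defined by an agent's own Hessian. Specifically, minimum-variance rounding of a relaxed equilibrium attains this value, and every smaller constant is PPAD-hard, for every fixed rational Hessian in every dimension. With $N$ agents, an improvement of order $1/N$ is still possible, whereas one of order $N^{-\alpha}$ is PPAD-hard for all $\alpha<1$. As a special case, the threshold for $\lambda$-hypomonotone two-action polymatrix games is $\lambda/16$.
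\end{abstract}

\section{Introduction}
Agents in energy systems, markets and communication networks often choose indivisible quantities, such as the number of devices to switch on or the number of units to ship. Their interaction is a generalized mixed-integer (GMI) game, which may have no pure equilibrium. Ananduta and Grammatico \cite{AG} therefore let the agents randomize their integer decisions and impose the constraints in expectation. They compute a mixed-strategy generalized Nash equilibrium (MS-GNE) by operator splitting, provided that the pseudogradient of the \emph{expected} costs is monotone.

This hypothesis is demanding. It fails, for example, in a linear Cournot market with indivisible goods. It is much more common that the game becomes monotone when integrality is dropped. For that case, \cite[Remark 1]{AG} moves the cost to a continuous copy of each integer variable. The new game is monotone, but the copy equals the integer variable only in expectation, so the agents no longer pay for the variance of their decisions. Its equilibria need not be equilibria of the original game. We ask how much is lost in this way, and whether any other efficient method can lose less.

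Several works approximate equilibria of integer games through a continuous counterpart. Convexified GMI games are studied in \cite{HS}, and \cite{LOW} obtains approximate equilibria of large aggregative games by convexification. For monotone relaxations, \cite{FS} shows that best-response iterates approach a bounded region that contains the pure equilibria. The closest work to ours is \cite{San}, on convex quadratic games over lattices. Under a contraction condition, it shows that best responses end in a finite set of strategies. A mixed equilibrium of the resulting finite game is then an approximate equilibrium, with an error controlled by covering-radius estimates. That finite game still has to be solved, and the error is not shown to be computationally optimal. General methods for approximate equilibria, based on integer programming, are given in \cite{DCDN,DHSS}.

On the negative side, approximate equilibria of two-action polymatrix games of bounded degree are PPAD-hard to compute \cite{Rub,DFHM}. Such a game acquires a monotone relaxation if we add a multiple of $a_i^2-a_i$ to each cost, so hardness for \emph{some} small regret is known. The difficulty is to find the exact constant. For two-action polymatrix games with payoffs in $[0,1]$, it is known for well-supported equilibria \cite{DFHM}, while the bounds for ordinary approximate equilibria are about $0.088$ \cite{DFHM} and $0.191$ \cite{KM}. We measure regret against curvature instead of the payoff range. We are not aware of an earlier exact threshold for games with a monotone relaxation.

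Our contributions, for integer costs that are quadratic, are the following.
\begin{itemize}
\item We show that solving one monotone problem and rounding its solution gives regret at most $\kappa R^2/4$. Here $R$ is a covering radius, and $\kappa\in[0,1]$ measures the coupling; every monotone relaxation admits $\kappa=1$. The bound does not depend on the number of agents, and it allows shared constraints and continuous variables (Sections \ref{sec:mon} and \ref{sec:alg1}).
\item We prove that $R^2/4$ is optimal for every fixed rational Hessian, unless all of PPAD is solvable in polynomial time. For $\kappa<1$, the bound is optimal for diagonal Hessians, and within a factor $4/3$ of optimal for all others (Section \ref{sec:hard}).
\item We determine the width of the transition. A second monotone problem lowers the regret by order $1/N$ (Section \ref{sec:alg2}), whereas a gain of order $N^{-\alpha}$, with $\alpha<1$, is PPAD-hard.
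\end{itemize}
Section \ref{sec:ex} works out three examples.

Three ideas are borrowed. Using a regularizer to offset a lack of monotonicity is standard; see \cite{GP} for finite games. The link between minimum-variance rounding and Delaunay cells is classical \cite{Raj,PW}. Chains that amplify a small gain appear in the hardness proofs of \cite{CPY,HM}. Our lower bound combines such a chain with a reflection of the lattice, which produces a gain at every regret below $R^2/4$.

\subsection*{Notation and definitions}
We write $\Delta(\mc A)$ for the probability simplex over a finite set $\mc A$, and $\|W\|$ for the spectral norm of a matrix. For a square matrix, $M\succeq0$ means that $\langle v,Mv\rangle\ge0$ for all $v$; symmetry is not required. The variational inequality $\VI(K,F)$ asks for $\xi\in K$ such that $\langle F(\xi),\xi'-\xi\rangle\ge0$ for all $\xi'\in K$.

For a symmetric matrix $Q\succ0$ of order $p$, let $\langle u,v\rangle_Q=\langle u,Qv\rangle$, with norm $\|\cdot\|_Q$, and let $d_Q(v)=\min_{a\in\bb Z^p}\|v-a\|_Q$.

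\begin{definition}
The Voronoi cell, the covering radius and the half-integer radius of $Q$ are, respectively,
\[
\mc V_Q=\{v\mid \|v\|_Q=d_Q(v)\},\quad R_Q=\max_{v\in\bb R^p}d_Q(v),\quad r_Q=\max_{2v\in\bb Z^p}d_Q(v).
\]
\end{definition}
The set $\mc V_Q$ is a polytope with the origin in its interior, and it is rational if $Q$ is. The radius $R_Q$ is the largest norm of one of its vertices. If $Q$ is diagonal, then $R_Q^2=r_Q^2=\tr(Q)/4$.

\section{Mixed-integer games with a monotone relaxation}
\label{sec:games}
Each agent $i\in\mc I=\{1,\dots,N\}$ has an integer decision $a_i$ in a finite set $\mc A_i\subset\bb Z^{p_i}$ and a continuous decision $y_i\in\mc Y_i\subset\bb R^{n_i}$. Bold symbols stack the variables of all agents, and the subscript $-i$ omits agent $i$. As in \cite{AG}, the cost of agent $i$ is $J_i^{\rm d}(\bm a)+J_i^{\rm c}(\bm y)$. We take
\begin{equation}
J_i^{\rm d}(\bm a)=\tfrac12\|a_i\|_{Q_i}^2+\Big\langle b_i+\sum_{j\ne i}M_{ij}a_j,\;a_i\Big\rangle,\qquad Q_i\succ0.
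\label{eq:cost}
\end{equation}
Let $\bm Q=\diag((Q_i)_{i\in\mc I})$, and let $M=[M_{ij}]$, with $M_{ii}=0$.

The agents draw their integer decisions independently, from mixed strategies $x_i\in\Delta(\mc A_i)$. We denote the mean and the variance of $x_i$ by
\[
v_i=A_ix_i,\qquad \Var(x_i)=\bb E_{x_i}\|a_i-v_i\|_{Q_i}^2,
\]
where the columns of $A_i$ are the elements of $\mc A_i$. The expected cost is
\[
\bb J_i(\bm x,\bm y)=\bb E_{x_i}J_i^{\rm d}(a_i,\bm v_{-i})+J_i^{\rm c}(\bm y).
\]
The constraints are affine in the integer decisions and hold in expectation. Thus, the feasible set $K$ consists of the points $(\bm x,\bm y)$ with $(x_i,y_i)\in\Delta(\mc A_i)\times\mc Y_i$ and
\begin{equation}
G_iv_i+g_i^{\rm c}(y_i)\le\theta_i\quad\forall i\in\mc I,\qquad
\sum_{j\in\mc I}\big(H_jv_j+h_j^{\rm c}(y_j)\big)\le\rho.
\label{eq:cons}
\end{equation}

\begin{assumption}
\label{as:cont}
The sets $\mc Y_i$ are compact and convex, and $K\neq\varnothing$. The functions $J_i^{\rm c}$ and the components of $g_i^{\rm c}$ and $h_i^{\rm c}$ are convex and differentiable in $y_i$. The mapping $F^{\rm c}=\col((\nabla_{y_i}J_i^{\rm c})_{i\in\mc I})$ is continuous and monotone. \eod
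\end{assumption}

\begin{assumption}
\label{as:mon}
For a given $\kappa\in[0,1]$, it holds that $\kappa\bm Q+M\succeq0$. \eod
\end{assumption}

For $\kappa=1$, Assumption \ref{as:mon} says exactly that $\col((\nabla_{a_i}J_i^{\rm d})_{i\in\mc I})$ is monotone, which is the hypothesis of \cite[Remark 1]{AG}. For $\kappa=0$, it is the condition in \cite[Example 4]{AG} under which the mixed-strategy extension itself is monotone.

\begin{example}[Effect of the continuous copy]
\label{ex:copy}
Consider one agent with actions $\{-L,\dots,L\}$ and cost $\frac12a^2-\frac14a$. Its optimal action is $0$. If the cost is moved to a continuous copy of $a$, then every strategy with mean $\frac14$ becomes optimal. The true cost of such a strategy exceeds the optimum by $\frac12\bb E a^2-\frac1{16}$. This excess ranges from $\frac1{16}$, for support $\{0,1\}$, to $\frac12L^2-\frac1{16}$, for support $\{-L,L\}$. \eod
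\end{example}

Example \ref{ex:copy} suggests realizing each mean with as little variance as possible. Let $V_Q(v)$ be the infimum of $\bb E\|a-v\|_Q^2$ over all finitely supported distributions on $\bb Z^p$ with mean $v$. We use the following known description of $V_Q$ \cite{Raj,PW}, which we prove for completeness.

\begin{lemma}
\label{le:del}
The function $V_Q$ is continuous. For every $v$, there is a point $c$ such that
\begin{equation}
V_Q(v)=d_Q(c)^2-\|v-c\|_Q^2.
\label{eq:del}
\end{equation}
Moreover, $V_Q(v)$ is attained by a distribution on integer points within distance $2R_Q$ of $v$. \eod
\end{lemma}
\begin{proof}
See Appendix \ref{ap:geo}.
\end{proof}

\begin{assumption}
\label{as:room}
For all $(\bm x,\bm y)\in K$ and $i\in\mc I$, some distribution on $\mc A_i$ with mean $v_i$ has variance $V_{Q_i}(v_i)$. \eod
\end{assumption}

This assumption excludes action sets such as $\{0,L\}$, which behave like a coarser lattice.

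\begin{example}
\label{ex:room}
Assumption \ref{as:room} holds for agent $i$ in each of the following cases.
\begin{enumerate}
\item The matrix $Q_i$ is diagonal and $\mc A_i$ is an integer box. Indeed, rounding each coordinate of $v_i$ to its two neighboring integers minimizes the variance of that coordinate.
\item The set $\mc A_i$ contains all integer points within distance $2R_{Q_i}$ of the means allowed by \eqref{eq:cons}. This follows from Lemma \ref{le:del}. \eod
\end{enumerate}
\end{example}

\subsection*{Problem statement}
\begin{definition}
The regret of agent $i$ at $(\bm x,\bm y)\in K$, denoted by $\Reg_i(\bm x,\bm y)$, is the maximum of $\bb J_i(\bm x,\bm y)-\bb J_i(\bm x',\bm y')$ over all $(\bm x',\bm y')\in K$ with $(\bm x'_{-i},\bm y'_{-i})=(\bm x_{-i},\bm y_{-i})$. The point is an $\varepsilon$-MS-GNE if no regret exceeds $\varepsilon$. \eod
\end{definition}

For statements on complexity, we call a game \emph{linear-quadratic} if the sets $\mc Y_i$ are polytopes, $g_i^{\rm c}$ and $h_i^{\rm c}$ are affine, $J_i^{\rm c}$ is quadratic, and all data, including $\kappa$, are rational. The sets $\mc A_i$ are listed in the input, since a strategy has one coordinate per action. For a fixed rational $Q\succ0$ and a fixed rational $\kappa\in(0,1]$, let $\mc G(Q,\kappa)$ be the class of linear-quadratic games that satisfy Assumptions \ref{as:cont}--\ref{as:room} with $Q_i=Q$ for all $i$.

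We seek the least $\varepsilon$ for which an $\varepsilon$-MS-GNE of every game in $\mc G(Q,\kappa)$ can be computed in polynomial time. The case $\kappa=1$ is the question raised by \cite[Remark 1]{AG}.

\section{Monotone formulation via a variance discount}
\label{sec:mon}
Let us refund each agent a fraction $\kappa$ of the cost of its variance, so that it minimizes $\bb J_i-\frac\kappa2\Var(x_i)$. The pseudogradient of this discounted game is $F_\kappa=\col(F_\kappa^{\rm d},F^{\rm c})$, where the entry of $F_\kappa^{\rm d}(\bm x)$ for agent $i$ and action $a\in\mc A_i$ is
\begin{align}
[F_\kappa^{\rm d}(\bm x)]_{i,a}
&=\tfrac{1-\kappa}2\|a\|_{Q_i}^2+\Big\langle\kappa Q_iv_i+b_i+\sum_{j\ne i}M_{ij}v_j,\;a\Big\rangle\label{eq:F1}\\
&=J_i^{\rm d}(a,\bm v_{-i})-\tfrac\kappa2\|a-v_i\|_{Q_i}^2+\tfrac\kappa2\|v_i\|_{Q_i}^2.\label{eq:F2}
\end{align}
By \eqref{eq:F1}, $F_\kappa^{\rm d}$ is affine with linear part $A^\top(\kappa\bm Q+M)A$, where $A=\diag((A_i)_{i\in\mc I})$. Hence, $F_\kappa$ is monotone. The full refund, $\kappa=1$, gives the reformulation of \cite[Remark 1]{AG}.

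To measure regret in the original game, we define
\begin{align}
\Phi_Q(v,w)&=\max_{a\in\bb Z^p}\Big\{\tfrac12V_Q(v)-\tfrac12\|a-v\|_Q^2+\langle w,a-v\rangle_Q\Big\}\label{eq:Phi1}\\
&=\tfrac12\big(V_Q(v)+\|w\|_Q^2-d_Q(v+w)^2\big).\label{eq:Phi2}
\end{align}
This function is continuous, and it is $\bb Z^p$-periodic in $v$. The argument $w$ accounts for a linear perturbation of the cost, which we need in Section \ref{sec:alg2}.

\begin{lemma}
\label{le:reg}
Let Assumptions \ref{as:cont}--\ref{as:room} hold. Suppose that $(\bm x,\bm y)\in K$ and vectors $w_i\in\bb R^{p_i}$ satisfy, for all $(\bm x',\bm y')\in K$,
\begin{equation}
\big\langle F_\kappa(\bm x,\bm y),(\bm x'-\bm x,\bm y'-\bm y)\big\rangle+\kappa\sum_{i\in\mc I}\langle w_i,v_i'-v_i\rangle_{Q_i}\ge0.
\label{eq:pVI}
\end{equation}
Let $\hat x_i\in\Delta(\mc A_i)$ have the least variance among strategies with mean $v_i$. Then $(\hat{\bm x},\bm y)\in K$, and $\Reg_i(\hat{\bm x},\bm y)\le\kappa\,\Phi_{Q_i}(v_i,w_i)$ for all $i\in\mc I$. \eod
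\end{lemma}
\begin{proof}
See Appendix \ref{ap:reg}.
\end{proof}

\begin{lemma}
\label{le:Phi}
If $\delta\ge0$ and $(1+\delta)v\in\mc V_Q$, then
\[
\Phi_Q(v,\delta v)\le\frac{R_Q^2}{4(1+\delta)}.
\]
For $\delta=0$, equality requires that $2v\in\mc V_Q$. By periodicity, $\Phi_Q(v,0)\le R_Q^2/4$ for all $v\in\bb R^p$. \eod
\end{lemma}
\begin{proof}
See Appendix \ref{ap:geo}.
\end{proof}

\section{Approximate equilibrium seeking and its limit}

\subsection{Minimum-variance rounding}
\label{sec:alg1}
Algorithm \ref{alg:1} computes a variational equilibrium of the discounted game. Each agent then keeps its mean and minimizes its variance.

\begin{algorithm}[ht]
\caption{Variance discount and rounding}
\label{alg:1}
\begin{enumerate}
\item Compute a solution $(\bm x,\bm y)$ of $\VI(K,F_\kappa)$.
\item For each $i\in\mc I$, compute a solution $\hat x_i$ of the linear program
\[
\min\big\{\bb E_{x_i'}\|a_i\|_{Q_i}^2\ \big|\ x_i'\in\Delta(\mc A_i),\ A_ix_i'=A_ix_i\big\}.
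\]
\item Return $(\hat{\bm x},\bm y)$.
\end{enumerate}
\end{algorithm}

\begin{theorem}
\label{th:up}
Let Assumptions \ref{as:cont}--\ref{as:room} hold. Then Algorithm \ref{alg:1} returns a point of $K$ at which the regret of each agent $i$ is at most $\kappa R_{Q_i}^2/4$. For linear-quadratic games, it runs in polynomial time. \eod
\end{theorem}
\begin{proof}
See Appendix \ref{ap:reg}.
\end{proof}

\begin{remark}
The mapping $F_\kappa^{\rm d}$ is monotone and Lipschitz continuous. Under the constraint qualification and Lipschitz conditions of \cite{AG}, Step 1 can thus be carried out asymptotically by the Euclidean splitting method of \cite[Section 4.3]{AG}, applied to $F_\kappa$. Step 2 requires no communication. \eod
\end{remark}

\subsection{A correction of order $1/N$}
\label{sec:alg2}
By Lemma \ref{le:Phi}, a weak pull toward the nearest integer point lowers the worst regret. However, the pulls on many agents may add up and carry some other agent into a different Voronoi cell, where its own pull is harmful. Algorithm \ref{alg:2} therefore also penalizes the distance from the initial cell.

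\begin{algorithm}[ht]
\caption{Anchored correction for $\mc G(Q,\kappa)$, with parameter $\delta>0$}
\label{alg:2}
\begin{enumerate}
\item Compute a solution $(\bm x^0,\bm y^0)$ of $\VI(K,F_\kappa)$. For each $i\in\mc I$, choose $a_i^0\in\bb Z^p$ such that $v_i^0\in\mc C_i:=a_i^0+\mc V_Q$.
\item Define
\[
\Psi(\bm x,\bm y,\bm u)=\frac\kappa2\sum_{i\in\mc I}\Big(\delta\|A_ix_i-a_i^0\|_Q^2+\|A_ix_i-u_i\|_Q^2\Big),
\]
and compute a solution $(\bm x,\bm y,\bm u)$ of $\VI\big(K\times\prod_i\mc C_i,\ \col(F_\kappa,0)+\nabla\Psi\big)$.
\item Apply Steps 2 and 3 of Algorithm \ref{alg:1} to $(\bm x,\bm y)$.
\end{enumerate}
\end{algorithm}

\begin{theorem}
\label{th:corr}
There is a rational $\beta>0$, depending only on $Q$, with the following property. For every game in $\mc G(Q,\kappa)$, Algorithm \ref{alg:2} with $\delta=\beta/N$ computes in polynomial time an $\varepsilon$-MS-GNE with
\[
\varepsilon=\frac{\kappa R_Q^2}{4(1+\beta/N)}.
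\]
\end{theorem}
\begin{proof}
See Appendix \ref{ap:corr}.
\end{proof}

\subsection{Hardness below the threshold}
\label{sec:hard}
We now state the main result.

\begin{theorem}
\label{th:hard}
Fix a rational $Q\succ0$ and a rational $\kappa\in(0,1]$. Let $\bar\varepsilon=R_Q^2/4$ if $\kappa=1$, and $\bar\varepsilon=\kappa r_Q^2/4$ otherwise. Computing an $\varepsilon$-MS-GNE of a game in $\mc G(Q,\kappa)$ is PPAD-hard
\begin{enumerate}
\item for every fixed $\varepsilon\in[0,\bar\varepsilon)$;
\item for $\varepsilon=(1-N^{-\alpha})\bar\varepsilon$, for every fixed $\alpha\in(0,1)$.
\end{enumerate}
The hard games have no continuous variables and no shared constraints. All agents have the same fixed action set, each interacts with a bounded number of others, and $\|\bm Q^{-1/2}M\bm Q^{-1/2}\|<\kappa$. If $Q$ is diagonal, one can take $\mc A_i=\{0,1\}^p$ and omit the local constraints. \eod
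\end{theorem}
\begin{proof}
See Appendix \ref{ap:hard}.
\end{proof}

The norm bound means that the relaxed best-response map of the hard games is a contraction in $\|\cdot\|_{\bm Q}$.

The idea of the proof, for $\kappa=1$, is as follows. Let $c\in\mc V_Q$ have norm $R_Q$, and suppose that an agent's continuous best response is $c/2$. If its regret is below $R_Q^2/4$, then, in the direction of $c$, its mean must lie strictly on the side of $c/2$ that faces the origin. The opposite bias occurs at $\nu c-c/2$, whenever $\nu c$ is an integer point. Between these two inputs, every approximate best response has a gain larger than one. A chain of such agents amplifies a bit, even though the couplings contract.

\begin{corollary}
\label{co:main}
Suppose that $\kappa=1$ or $r_Q=R_Q$. For fixed $\varepsilon\ge0$, computing an $\varepsilon$-MS-GNE of a game in $\mc G(Q,\kappa)$ takes polynomial time if $\varepsilon\ge\kappa R_Q^2/4$, and is PPAD-hard otherwise. For all other pairs $(Q,\kappa)$, it is PPAD-hard if $\varepsilon<3\kappa R_Q^2/16$. \eod
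\end{corollary}
\begin{proof}
By Theorems \ref{th:up} and \ref{th:hard}, we need only the known inequality $r_Q^2\ge\frac34R_Q^2$ \cite{DG}. To see it, take $c$ with $d_Q(c)=R_Q$. Choose $t\in\frac12\bb Z^p$ with $\|t-c\|_Q\le R_Q/2$, and $a\in\bb Z^p$ with $\|a-t\|_Q\le r_Q$. Since $2t-a\in\bb Z^p$,
\begin{align*}
2R_Q^2&\le\|a-c\|_Q^2+\|2t-a-c\|_Q^2\\
&=2\|a-t\|_Q^2+2\|t-c\|_Q^2\le2r_Q^2+\tfrac12R_Q^2.\qedhere
\end{align*}
\end{proof}

\section{Illustrative examples}
\label{sec:ex}

\subsection{On/off decisions}
Up to terms that an agent cannot influence, a two-action polymatrix game has costs $a_i(b_i+\sum_{j\ne i}M_{ij}a_j)$, with $a_i\in\{0,1\}$. Fix a rational $\lambda>0$. We call the game $\lambda$-hypomonotone if $\lambda I+M\succeq0$. Since $a_i^2=a_i$, such a game has the form \eqref{eq:cost} with $Q=\lambda$ and $\kappa=1$, and $R_Q^2=\lambda/4$. Hence, a $\lambda/16$-Nash equilibrium can be computed in polynomial time. Every smaller constant is PPAD-hard, even when $\|M\|<\lambda$ and the interaction graph has bounded degree.

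\subsection{Cournot markets with indivisible goods}
Let firm $i$ choose its deliveries to $p$ markets from an integer box, subject to market capacities that hold in expectation. Let the price vector be $\bar P-D\sum_ja_j$, with $D\succ0$ diagonal, and let production costs be linear. Then $Q_i=2D$ and $M_{ij}=D$, so that
\[
\tfrac12\bm Q+M=(\1\1^\top)\otimes D\succeq0.
\]
Algorithm \ref{alg:1} with $\kappa=\frac12$ gives regret at most $\tr(D)/16$, whatever the number of firms and the capacities. The full refund, $\kappa=1$, gives twice this bound. We make no hardness claim for this subclass.

\subsection{Two coupled integer decisions}
Let $Q=\left[\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right]$, which makes $\bb Z^2$ a hexagonal lattice. Here $R_Q^2=2/3$, attained at $(\frac13,\frac13)$, whereas $r_Q^2=1/2$. The threshold for monotone relaxations is therefore exactly $1/6$. For $\kappa<1$, our results place it between $\kappa/8$ and $\kappa/6$.

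\section{Conclusion}
For the quadratic games considered here, a monotone relaxation lets one compute an MS-GNE up to a quarter of the squared covering radius, and every better constant is PPAD-hard. The reformulation in \cite[Remark 1]{AG} is thus optimal in the worst case, provided that its means are realized with minimum variance. We have not determined the exact threshold when $\kappa<1$ and $r_Q<R_Q$. Nonlinear couplings, and action sets that violate Assumption \ref{as:room}, also remain open.

\appendix

\section{Proofs of Lemmas \ref{le:del} and \ref{le:Phi}}
\label{ap:geo}
In this appendix, we omit the subscript $Q$.

\textit{Proof of Lemma \ref{le:del}:} Fix $v$ and consider
\[
\psi(c)=d(c)^2-\|v-c\|^2=\min_{a\in\bb Z^p}\big\{\|a\|^2-\|v\|^2-2\langle a-v,c\rangle\big\}.
\]
Since $d$ is continuous and bounded, $\psi$ has a maximizer $c$. Let $S$ be the finite set of integer points nearest to $c$. In a neighborhood of $c$, the minimum above is attained in $S$. If $v\notin\conv S$, some direction $h$ satisfies $\langle a-v,h\rangle<0$ for all $a\in S$. Then $\psi$ increases along $h$, which is impossible. Hence, some distribution on $S$ has mean $v$.

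Every finitely supported distribution on $\bb Z^p$ with mean $v$ satisfies
\[
\bb E\|a-v\|^2=\bb E\|a-c\|^2-\|v-c\|^2\ge d(c)^2-\|v-c\|^2,
\]
with equality if it is supported on $S$. This proves \eqref{eq:del}. Since $V(v)\ge0$, we have $\|v-c\|\le d(c)\le R$, so $S$ lies within distance $2R$ of $v$. Finally, $V(v)+\|v\|^2$ is the least value of $\bb E\|a\|^2$ for mean $v$. It is finite and convex on $\bb R^p$, hence continuous. \qedd

\medskip
\textit{Proof of Lemma \ref{le:Phi}:} Take $c$ from \eqref{eq:del}, and note that $d(c)\le\min(R,\|c\|)$. By hypothesis, $d(v+\delta v)=(1+\delta)\|v\|$. Thus, \eqref{eq:Phi2} gives
\begin{align*}
\Phi(v,\delta v)&=\tfrac12\big(d(c)^2-\|v-c\|^2-(1+2\delta)\|v\|^2\big)\\
&=\frac{d(c)^2-(1+2\delta)\big(\|c\|^2-d(c)^2\big)-\|2(1+\delta)v-c\|^2}{4(1+\delta)}.
\end{align*}
The numerator is at most $R^2$. For $\delta=0$, equality forces $\|c\|=d(c)$ and $c=2v$, so that $2v\in\mc V$. \qedd

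\section{Proofs of Lemma \ref{le:reg} and Theorem \ref{th:up}}
\label{ap:reg}
\textit{Proof of Lemma \ref{le:reg}:} The constraints \eqref{eq:cons} and the mapping \eqref{eq:F1} depend on $\bm x$ only through $\bm v$. Hence, $(\hat{\bm x},\bm y)\in K$ and $F_\kappa^{\rm d}(\hat{\bm x})=F_\kappa^{\rm d}(\bm x)$. Moreover,
\[
\langle F_\kappa^{\rm d}(\bm x),\bm x-\hat{\bm x}\rangle=\tfrac{1-\kappa}2\sum_{i\in\mc I}\big(\Var(x_i)-\Var(\hat x_i)\big)\ge0.
\]
So \eqref{eq:pVI} also holds with $\hat{\bm x}$ in place of $\bm x$.

Apply that inequality to a point $(\bm x',\bm y')\in K$ that differs from $(\hat{\bm x},\bm y)$ only in the decisions of agent $i$. By \eqref{eq:F2} and the convexity of $J_i^{\rm c}$ in $y_i$,
\[
\bb J_i(\hat{\bm x},\bm y)-\bb J_i(\bm x',\bm y')\le\kappa\,\bb E_{x_i'}\Big[\tfrac12\Var(\hat x_i)-\tfrac12\|a_i-v_i\|_{Q_i}^2+\langle w_i,a_i-v_i\rangle_{Q_i}\Big].
\]
Assumption \ref{as:room} gives $\Var(\hat x_i)=V_{Q_i}(v_i)$. By \eqref{eq:Phi1}, the right-hand side is at most $\kappa\,\Phi_{Q_i}(v_i,w_i)$. \qedd

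\medskip
\textit{Proof of Theorem \ref{th:up}:} The set $K$ is nonempty, compact and convex, and $F_\kappa$ is continuous. Thus, $\VI(K,F_\kappa)$ has a solution \cite[Corollary 2.2.5]{FP}. The regret bound follows from Lemma \ref{le:reg}, with $w_i=0$, and Lemma \ref{le:Phi}.

For a linear-quadratic game, $K=\{\xi\mid C\xi\le e\}$ is a rational polytope, and $F_\kappa(\xi)=S\xi+f$ with $S\succeq0$. Consider the convex quadratic program
\[
\min_{\xi,\zeta}\ \langle\xi,S\xi+f\rangle+\langle e,\zeta\rangle\quad\text{s.t.}\quad C\xi\le e,\quad\zeta\ge0,\quad S\xi+f+C^\top\zeta=0.
\]
On the feasible set, the objective equals $\langle\zeta,e-C\xi\rangle\ge0$. It vanishes exactly at the Karush--Kuhn--Tucker pairs of $\VI(K,F_\kappa)$, and such pairs exist because $K$ is a polyhedron. Rational convex quadratic programs can be solved exactly in polynomial time \cite{KTK}. This implements Step 1, and Step 2 consists of linear programs. \qedd

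\section{Proof of Theorem \ref{th:corr}}
\label{ap:corr}
Norms and inner products on $\bb R^p$ are those of $Q$, and we omit the subscript.

\textit{Choice of $\beta$:} The set $\mc Z=\mc V\setminus\operatorname{int}(\frac23\mc V)$ is compact and disjoint from $\frac12\mc V$. By Lemma \ref{le:Phi}, $\max_{u\in\mc Z}\Phi(u,0)<R^2/4$. Since $\Phi$ is uniformly continuous on compact sets, there is a rational $\beta\in(0,\frac12]$ such that
\begin{equation}
\Phi\big(u+e,\ \delta(u+e)+e\big)\le\frac{R^2}{4(1+\beta)}
\label{eq:beta}
\end{equation}
whenever $u\in\mc Z$, $0\le\delta\le\beta$ and $\|e\|^2\le\beta R^2$. From now on, $\delta=\beta/N$.

\textit{The means stay near their cells:} Let $(\bm x,\bm y,\bm u)$ be the solution found in Step 2. Varying $u_i$ alone shows that $u_i$ is the projection of $v_i$ onto $\mc C_i$. Varying $(\bm x,\bm y)$ alone gives \eqref{eq:pVI} with
\[
w_i=\delta(v_i-a_i^0)+e_i,\qquad e_i:=v_i-u_i.
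\]
We evaluate \eqref{eq:pVI} at $(\bm x^0,\bm y^0)$, evaluate the variational inequality of Step 1 at $(\bm x,\bm y)$, and add the results. The monotonicity of $F_\kappa$ yields
\[
\sum_{i\in\mc I}\langle w_i,v_i-v_i^0\rangle\le0.
\]
Since $v_i^0\in\mc C_i$, the projection property gives $\langle e_i,v_i-v_i^0\rangle\ge\|e_i\|^2$. In addition,
\[
\langle v_i-a_i^0,v_i-v_i^0\rangle=\big\|v_i-\tfrac12(a_i^0+v_i^0)\big\|^2-\tfrac14\|v_i^0-a_i^0\|^2\ge-\tfrac14R^2.
\]
Therefore, $\sum_i\|e_i\|^2\le\delta NR^2/4\le\beta R^2$.

\textit{Regret:} Fix $i$. By periodicity, $\Phi(v_i,w_i)=\Phi(v_i-a_i^0,w_i)$. If $u_i-a_i^0\in\mc Z$, then \eqref{eq:beta} applies. Otherwise, $u_i-a_i^0\in\frac23\mc V$, so $u_i$ is interior to $\mc C_i$ and $e_i=0$. In this case, $(1+\delta)(v_i-a_i^0)\in\mc V$, and Lemma \ref{le:Phi} applies. In both cases, $\Phi(v_i,w_i)\le R^2/(4(1+\delta))$, and Lemma \ref{le:reg} gives the stated bound.

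\textit{Running time:} Since $Q$ is fixed, $\mc V$ is a fixed rational polytope, and $a_i^0$ is one of a bounded number of integer points near $v_i^0$. The function $\Psi$ is a convex quadratic. Hence, both variational inequalities are affine and monotone on rational polytopes, and they are solved as in Appendix \ref{ap:reg}. \qedd

\section{Proof of Theorem \ref{th:hard}}
\label{ap:hard}
We reduce from \textsc{Pure-Circuit}. An instance has a set $U$ of nodes and a set of gates, and each node is the output of exactly one gate. A solution assigns a value in $\{0,1,\bot\}$ to each node, subject to the following rules.
\begin{itemize}
\item A NOT gate has one input and a NOR gate has two. If all inputs are $0$, the output is $1$. If some input is $1$, the output is $0$.
\item A PURIFY gate has one input and two outputs, at least one of which is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.
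\end{itemize}
Finding a solution is PPAD-complete, even if each node is the input of exactly one gate \cite[Corollary 2.3]{DFHM}. We assume this restriction. Norms and inner products on $\bb R^p$ are again those of $Q$.

\subsection{The agents}
If $\kappa=1$, let $c$ be a vertex of $\mc V_Q$ with $\|c\|=R_Q$. Since $c$ is rational, $\nu c\in\bb Z^p$ for some integer $\nu\ge2$. If $\kappa<1$, choose $c\in\mc V_Q\cap\frac12\bb Z^p$ with $\|c\|=r_Q$, and let $\nu=2$. In both cases,
\begin{equation}
c\in\mc V_Q,\qquad\nu c\in\bb Z^p,\qquad(1-\kappa)(\nu-2)=0,\qquad\bar\varepsilon=\tfrac\kappa4\|c\|^2>0.
\label{eq:c}
\end{equation}

Every agent has the same action set $\mc A$ and the local constraint $v_i\in P$. We take $P$ to be a rational box that contains $0$ and $\nu c$. We take $\mc A$ to be an integer box that contains all integer points within distance $2R_Q$ of $P$. If $Q$ is diagonal, we may instead take $c=\frac12\1$, $\nu=2$, $\mc A=\{0,1\}^p$ and $P=\bb R^p$. Assumption \ref{as:room} holds by Example \ref{ex:room}. Below, we use only that $0$ and $\nu c$ belong to $\mc A\cap P$.

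Define the \emph{signal} of a vector $v$ by
\[
s(v)=\frac{\langle c,v\rangle}{\|c\|^2}-\frac\nu2.
\]
Let $[s_-,s_+]$ be its range on $P\cap\conv\mc A$. Then $s_+-s_-\ge\nu\ge2$. Agent $i$ receives an affine \emph{input} $\tau_i(\bm a_{-i})=\tau_i^0+\sum_{j\ne i}W_{ij}s(a_j)$, specified below, and has the cost
\begin{equation}
\tfrac12\big\|a_i-\tfrac\nu2c\big\|^2-\|c\|^2\,\tau_i(\bm a_{-i})\,s(a_i).
\label{eq:hc1}
\end{equation}
Up to terms that do not depend on $a_i$, and hence do not affect regrets, this equals
\begin{equation}
\tfrac12\|a_i\|^2-\big(\tfrac\nu2+\tau_i(\bm a_{-i})\big)\langle c,a_i\rangle.
\label{eq:hc2}
\end{equation}
This is of the form \eqref{eq:cost}, with $M_{ij}=-W_{ij}Qcc^\top Q/\|c\|^2$. The matrix $Q^{1/2}cc^\top Q^{1/2}/\|c\|^2$ is an orthogonal projector of rank one. Consequently, with $W_{ii}=0$,
\begin{equation}
\|\bm Q^{-1/2}M\bm Q^{-1/2}\|=\|W\|.
\label{eq:norm}
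\end{equation}

Given an integer $k\ge1$, we set
\begin{gather*}
\tau^*=\frac{\kappa(\nu-1)}2,\qquad s^*=\frac{\nu-1+1/k}2,\\
D=\max_{a\in\mc A}\frac{\|a-\frac\nu2c\|^2}{2\|c\|^2},\qquad T=\nu+5(1+D).
\end{gather*}
Note that $s^*\ge\frac12$, that $T\ge\tau^*$, and that $T$ does not depend on $k$. For a feasible strategy profile, we write
\[
\tau_i=\tau_i(\bm v_{-i}),\qquad s_i=s(v_i),\qquad z_i=\frac{s_i-s_-}{s_+-s_-}\in[0,1].
\]

\begin{lemma}
\label{le:resp}
Suppose that the regret of agent $i$ is at most $\varepsilon_k:=(1-1/k)\bar\varepsilon$.
\begin{enumerate}
\item If $\tau_i\ge\tau^*$, then $s_i\ge s^*$. If $\tau_i\le-\tau^*$, then $s_i\le-s^*$.
\item If $\tau_i\ge T$, then $z_i\ge0.9$. If $\tau_i\le-T$, then $z_i\le0.1$. \eod
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\tau_i\le-\tau^*$, and put $t=\frac\nu2+\tau_i$. By \eqref{eq:c},
\[
t\le(1-\kappa)\tfrac\nu2+\tfrac\kappa2=1-\tfrac\kappa2.
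\]
Since $c\in\mc V_Q$, every $a\in\bb Z^p$ satisfies $\|a-c\|\ge\|c\|$, that is, $\frac12\|a\|^2\ge\langle c,a\rangle$. The action $0$ is feasible and has zero cost in \eqref{eq:hc2}. Hence,
\[
\varepsilon_k\ge\tfrac12\bb E\|a_i\|^2-t\langle c,v_i\rangle\ge(1-t)\langle c,v_i\rangle.
\]
It follows that $\langle c,v_i\rangle\le2\varepsilon_k/\kappa=\frac12(1-1/k)\|c\|^2$, which means that $s_i\le-s^*$.

The reflection $a\mapsto\nu c-a$ preserves $\bb Z^p$ and the first term of \eqref{eq:hc1}. It changes the sign of $s$, and it exchanges $0$ and $\nu c$. If $\tau_i\ge\tau^*$, we apply the same argument to $\nu c-a_i$, with the deviation to $\nu c$, and obtain $s_i\ge s^*$.

For the second claim, let $\tau_i\ge T$. By \eqref{eq:hc1}, a deviation to a feasible strategy with signal $s_+$ gains at least $\|c\|^2\big(T(s_+-s_i)-D\big)$. Since $\varepsilon_k\le\|c\|^2$, we get $s_+-s_i\le(1+D)/T\le\frac15$, so $z_i\ge0.9$. The case $\tau_i\le-T$ uses $s_-$ in the same way.
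\end{proof}

\subsection{The network}
Let
\[
L=(\nu-1)k,\qquad\ell=1+\frac1L,\qquad\gamma=\frac{\tau^*}{s^*}=\frac\kappa\ell,
\]
and fix an integer $B\ge(10T/\kappa)^2$. For each node $u\in U$, we create a \emph{gate agent}, $\bar n=B^2(L+1)$ \emph{relays}, and $B$ \emph{output agents}.

\textit{Relays:} Within the group of node $u$, number the gate agent $0$ and the relays $1,\dots,\bar n$. Relay $i$ has the input $\tau_i=\sum_{j=0}^{\bar n}W_{ij}s_j$, where
\[
W_{ij}=\gamma\cdot\operatorname{length}\big([i-1,i]\cap[j\ell,(j+1)\ell]\big).
\]
Since $1<\ell\le2$, these weights have the following properties.
\begin{itemize}
\item If $W_{ij}\ne0$, then $j<i$.
\item Each row has at most two nonzero entries, and they sum to $\gamma$.
\item Each column has at most three nonzero entries, and they sum to at most $\gamma\ell=\kappa$.
\item Column $j$ vanishes if $j\ge B^2L$, since then $j\ell\ge\bar n$.
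\end{itemize}
In particular, the last $B^2$ relays do not enter the input of any relay. We call them \emph{leaves}.

\textit{Output agents:} Split the leaves of $u$ into $B$ sets of size $B$, one for each output agent. The input of an output agent is $2T$ times the average of $s_j$ over its set. Let $Z_u\in[0,1]$ be the average of $z_i$ over the output agents of $u$.

\textit{Gate agents:} If $u$ is the output of a NOT or NOR gate with input nodes $\operatorname{in}(u)$, then its gate agent has the input
\[
5T\Big(0.5-\sum_{o\in\operatorname{in}(u)}Z_o\Big).
\]
If $u$ and $u'$ are the outputs of a PURIFY gate with input node $o$, then their gate agents have the inputs $5T(Z_o-0.3)$ and $5T(Z_o-0.7)$, respectively.

All these inputs are affine in the signals of other agents, so they define $\tau_i^0$ and $W$. The number of neighbors of each agent is bounded independently of $k$ and $|U|$.

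\subsection{Correctness}
\textit{Monotonicity:} The nonzero entries of $W$ lie in three blocks. Their rows correspond to relays, to output agents, and to gate agents, respectively. Their columns correspond, respectively, to gate agents and relays other than leaves, to leaves, and to output agents. No two blocks share a row or a column, so $\|W\|$ is the largest of their norms.

The squared norm of a matrix is at most the product of its largest absolute row sum and its largest absolute column sum. Thus, the first block has norm at most $\sqrt{\gamma\kappa}=\kappa/\sqrt\ell$, and the second has norm at most $2T/\sqrt B\le\kappa/2$. The entries of the third block are at most $5T/(2B)$ in absolute value, with at most $2B$ nonzero entries per row and two per column. Its norm is therefore at most $5T/\sqrt B\le\kappa/2$.

We conclude that $\|W\|\le\kappa/\sqrt\ell<\kappa$. By \eqref{eq:norm}, Assumption \ref{as:mon} holds, and the game belongs to $\mc G(Q,\kappa)$.

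\textit{Propagation:} Consider any $\varepsilon_k$-MS-GNE. Assign to node $u$ the value $0$ if $Z_u\le0.1$, the value $1$ if $Z_u\ge0.9$, and $\bot$ otherwise.

Suppose that the gate agent of $u$ has input at least $T$. By Lemma \ref{le:resp}, its signal is at least $s^*$. If agents $0,\dots,i-1$ of the group have signals at least $s^*$, then $\tau_i\ge\gamma s^*=\tau^*$, so $s_i\ge s^*$ as well. By induction, every leaf has signal at least $s^*\ge\frac12$. Every output agent then has input at least $T$, and $u$ has the value $1$. In the same way, if the gate agent has input at most $-T$, then $u$ has the value $0$.

\textit{Gates:} Consider a NOT or NOR gate. If all its input nodes have the value $0$, the gate agent of its output has input at least $1.5T$. If some input node has the value $1$, that agent has input at most $-2T$. Hence, the gate is satisfied.

Next, consider a PURIFY gate with input node $o$. If $Z_o\le0.1$, both gate agents have inputs at most $-T$. If $Z_o\ge0.9$, both have inputs at least $T$. In every case, either $Z_o\ge0.5$ and the first has input at least $T$, or $Z_o<0.5$ and the second has input at most $-T$. Hence, this gate is satisfied too. The assignment therefore solves the \textsc{Pure-Circuit} instance.

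\textit{Size:} The game has $N=|U|(1+\bar n+B)\le C|U|k$ agents, where the integer $C$ depends only on $Q$ and $\kappa$. It can be constructed in time polynomial in $|U|$ and $k$.

For a fixed $\varepsilon<\bar\varepsilon$, we choose a constant $k$ with $\varepsilon\le\varepsilon_k$. For a fixed $\alpha\in(0,1)$, we choose an integer $h\ge\alpha/(1-\alpha)$ and set $k=(C|U|)^h$. Then $N\le k^{1+1/h}\le k^{1/\alpha}$, so that $(1-N^{-\alpha})\bar\varepsilon\le\varepsilon_k$. In both cases, every $\varepsilon$-MS-GNE is an $\varepsilon_k$-MS-GNE, and the reduction takes polynomial time. \qedd

\begin{thebibliography}{99}
\bibitem{AG} W.~Ananduta and S.~Grammatico, \emph{Bregman algorithms for mixed-strategy generalized Nash equilibrium seeking in a class of mixed-integer games}, arXiv:2105.05687, 2021.

\bibitem{CPY} X.~Chen, D.~Paparas, and M.~Yannakakis, \emph{The complexity of non-monotone markets}, arXiv:1211.4918, 2012.

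\bibitem{DFHM} A.~Deligkas, J.~Fearnley, A.~Hollender, and T.~Melissourgos, \emph{Pure-Circuit: Strong inapproximability for PPAD}, in Proc.\ FOCS, 2022; arXiv:2209.15149.

\bibitem{DG} M.~Deza and V.~Grishukhin, \emph{Bounds on the covering radius of a lattice}, Mathematika, 43 (1996), pp.~159--164, with an erratum in the same journal.

\bibitem{DCDN} A.~Duguet, M.~Carvalho, G.~Dragotto, and S.~U.~Ngueveu, \emph{Computing approximate Nash equilibria for integer programming games}, arXiv:2402.04250, 2024.

\bibitem{DHSS} A.~Duguet, T.~Harks, M.~Schmidt, and J.~Schwarz, \emph{Branch-and-cut for computing approximate equilibria of mixed-integer generalized Nash games}, arXiv:2511.03340, 2025.

\bibitem{FS} F.~Fabiani and S.~Sagratella, \emph{On best-response algorithms for monotone Nash equilibrium problems with mixed-integer variables}, preprint, 2023.

\bibitem{FP} F.~Facchinei and J.-S.~Pang, \emph{Finite-Dimensional Variational Inequalities and Complementarity Problems}, Springer, 2003.

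\bibitem{GP} B.~Gao and L.~Pavel, \emph{On passivity, reinforcement learning, and higher order learning in multiagent finite games}, IEEE Trans.\ Automat.\ Control, 66 (2021), pp.~121--136.

\bibitem{HM} M.~Hajiaghayi and M.~Mahdavi, \emph{Sharp complexity thresholds for network Cournot competition}, arXiv:2611.24931, 2026.

\bibitem{HS} T.~Harks and J.~Schwarz, \emph{Generalized Nash equilibrium problems with mixed-integer variables}, arXiv:2107.13298, 2021.

\bibitem{KM} P.~Kanellopoulos and T.~Melissourgos, \emph{Tight inapproximability for generalized circuits}, arXiv:2610.26772, 2026.

\bibitem{KTK} M.~K.~Kozlov, S.~P.~Tarasov, and L.~G.~Khachiyan, \emph{The polynomial solvability of convex quadratic programming}, USSR Comput.\ Math.\ Math.\ Phys., 20 (1980), pp.~223--228.

\bibitem{LOW} K.~Liu, N.~Oudjane, and C.~Wan, \emph{Approximate Nash equilibria in large nonconvex aggregative games}, arXiv:2011.12604, 2020.

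\bibitem{PW} G.~Pag\`es and B.~Wilbertz, \emph{Intrinsic stationarity for vector quantization: Foundation of dual quantization}, SIAM J.\ Numer.\ Anal., 50 (2012), pp.~747--780.

\bibitem{Raj} V.~T.~Rajan, \emph{Optimality of the Delaunay triangulation in $\bb R^d$}, Discrete Comput.\ Geom., 12 (1994), pp.~189--202.

\bibitem{Rub} A.~Rubinstein, \emph{Inapproximability of Nash equilibrium}, SIAM J.\ Comput., 47 (2018), pp.~917--959.

\bibitem{San} S.~Sankaranarayanan, \emph{Best-response algorithms for lattice convex-quadratic simultaneous games}, arXiv:2405.07119, 2024.
\end{thebibliography}

\end{document}
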